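# On the multiply robust estimation of a mean when missingness at random is not monotone

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The model and the target of inference · 3 Multiply robust representations of the parameter · 4 Estimation under parametric working models · 5 References · 6 Appendix

**Abstract.** Under ignorable drop-out from a study with $K$ follow-up visits, a mean can be estimated at rate $n^{-1/2}$ if one of two working models is correct at each visit. We ask whether this $2^K$ multiple robustness survives when subjects who miss a visit may return. We show that it does, for every collection of $K$ incomplete patterns missing at random, with one hazard model and one imputation model per pattern. In the first part of the paper we characterize the multiply robust estimating functions. They exist for all working values if and only if each pattern is nested with all but at most one of the others. Otherwise they exist above a threshold on the working probability of remaining under observation, which is $(b-2)/(2b-2)$ for a block of $b$ patterns and cannot be lowered. In the second part we fit the working models. For every collection of patterns, and on both sides of the threshold, we construct an estimator that is asymptotically normal uniformly over the union of the $2^K$ submodels and efficient when all models are correct.

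## 1 Introduction

The purpose of this paper is to find out whether multiply robust (MR) estimation under missingness at random (MAR) requires the missingness to be monotone. Rotnitzky, Robins and Babino (2017), henceforth RRB, study estimators of the g-functional that remain consistent and asymptotically normal when, at each of $K$ times, either a treatment model or a regression model is correct. Their first example is the mean of an outcome under ignorable drop-out, for which the property was found by Tchetgen Tchetgen (2009). See also Molina et al. (2017) and Luedtke et al. (2017).

The construction of RRB has two ingredients. One is an estimating function $Q_1$ whose bias, or drift, is a sum of $K$ products of errors, one for each time. The other is a backward recursion that fits each correct model consistently even when other models are wrong. Both use the fact that the patterns of observed data are nested. They are no longer nested once a subject can miss one visit and attend the next.

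We now review what is known without nesting. Under MAR, the efficient influence function solves an integral equation (Robins, Rotnitzky and Zhao, 1994). It yields doubly robust estimators, which need a correct model either for the entire missingness mechanism or for the full data law (van der Laan and Robins, 2003; Tsiatis, 2006, ch. 10). Sun and Tchetgen Tchetgen (2018) model each pattern probability separately, but all of their models must be correct. Pattern by pattern robustness is known for several non-monotone models that are *not* MAR (Vansteelandt, Rotnitzky and Robins, 2007; Tchetgen Tchetgen, Wang and Sun, 2018; Chen, 2022; Malinsky, Shpitser and Tchetgen Tchetgen, 2022). We know of no such result for general MAR patterns. The theory of Molina et al. (2017) does not provide one, because the likelihood no longer has separate factors for each pattern.

Our answer has three parts.

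1. For fixed working values, Theorem 1 characterizes the MR estimating functions. Their drift has one product for each pattern and no terms that mix two patterns. The working imputation laws need not be compatible with any joint law.
2. Theorem 2 determines when such a function exists, and so what monotonicity provides. Regression models suffice exactly for monotone patterns. With imputation models, the function always exists exactly when each pattern is nested with all but at most one other. For any patterns it exists if the working complete-case probability is at least $1/2$.
3. Theorems 3 and 4 show that MR *estimators* with fitted parametric models exist for all patterns, even where no MR estimating function does.

When the working imputation laws come from one joint law, the function in Theorem 1 is the classical one. Its drift formula is then the usual double robustness calculation, read one pattern at a time. The main work lies in allowing incompatible imputation laws and in fitting the models without a recursion.

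For the latter we borrow several tools. Estimation by tests between convex sets goes back to Birgé (1984), Le Cam (1986) and Donoho and Liu (1991), and Juditsky and Nemirovski (2020) treat unions of convex sets. Adjusting one nuisance function to remove the first order effect of the other follows Vermeulen and Vansteelandt (2015). Choosing an augmentation term by minimizing a variance follows Cao, Tsiatis and Davidian (2009). Our stopping argument is the one used in multicalibration (Hébert-Johnson et al., 2018).

Section 2 defines the model and gives examples. Section 3 treats fixed working values and Section 4 treats fitted models. The longer proofs are in the Appendix.

## 2 The model and the target of inference

Let $L=(L_1,\dots,L_d)$, where each component takes values in a standard Borel space. For $r\subseteq[d]=\{1,\dots,d\}$ write $L_r=(L_i)_{i\in r}$. Let $\mathcal R$ be a collection of $K$ proper subsets of $[d]$. We observe $n$ i.i.d. copies of $O=(R,L_R)$, where $R\in\mathcal R\cup\{[d]\}$. The data are MAR: for each pattern $r$,
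$$\pi_r(l)=\Pr(R=r\mid L=l)$$
depends only on $l_r$. We also assume $\pi_{[d]}>0$. The target is $\theta=E\psi(L)$ for a known $\psi$ with $|\psi|\le1$.

Join two members of $\mathcal R$ by an edge when neither contains the other, and call the connected components *blocks*. A pattern outside a block is nested with both ends of each edge of the block, and it cannot lie between them. It is therefore a subset of every member of the block or a superset of every member. So the blocks can be numbered $\mathcal B_1,\dots,\mathcal B_J$ with each pattern contained in all patterns of later blocks. Let $b_j=|\mathcal B_j|$. Whenever $r$ and $j$ appear together, $r\in\mathcal B_j$.

Let $Y_j=I(R\notin\mathcal B_1\cup\dots\cup\mathcal B_{j-1})$. Define the *hazards* and the *continuation probabilities* by
$$\lambda_r=\Pr(R=r\mid Y_j=1,L),\qquad h_j=1-\sum_{r\in\mathcal B_j}\lambda_r .$$
Under MAR, both $\Pr(Y_j=1\mid L)$ and $\lambda_r$ are functions of $L_r$. Conversely, hazards with this property define a MAR mechanism.

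The *imputation law* $q_r$ is the conditional law of the remaining components of $L$ given $L_r$. We write $E_rf=E\{f(L)\mid L_r\}$. Thus each pattern has two nuisance functions, $\lambda_r$ and $q_r$.

### 2.1 Examples

**Example 1.** *Drop-out.* Here $d=K+1$ and $\mathcal R=\{[1],\dots,[K]\}$. Every block has one member. The functions $h_k$ and $E_{[k]}\psi$ are the response probability and the iterated regression $\eta_k$ of RRB's Example 1.

**Example 2.** *Two follow-up visits, either of which may be missed.* Let the baseline $L_1$ always be observed, so that $\mathcal R=\{\{1\},\{1,2\},\{1,3\}\}$. The blocks have sizes 1 and 2. One of the eight scenarios we wish to cover has correct hazards for $\{1\}$ and $\{1,2\}$ and a correct law of $L_2$ given $(L_1,L_3)$. In this scenario neither the whole mechanism nor the full data law is correctly modeled.

**Example 3.** *Three follow-up visits, any of which may be missed.* Now $K=7$ and the blocks have sizes 1 and 6.

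## 3 Multiply robust representations of the parameter

### 3.1 The estimating function and its drift

*Working values* are functions $\lambda_r^\dagger(l_r)\ge0$, with each $h_j^\dagger=1-\sum_{r\in\mathcal B_j}\lambda_r^\dagger$ bounded away from zero, together with arbitrary probability kernels $q_r^\dagger$. Let $E_r^\dagger$ denote integration under $q_r^\dagger$, and put
$$M_r^\dagger=I(R=r)-Y_j\lambda_r^\dagger,\qquad m_j^\dagger D=h_j^\dagger D+\sum_{r\in\mathcal B_j}\lambda_r^\dagger E_r^\dagger D .$$

Call a bounded function $U(O)$ *multiply robust* if $EU=\theta$ under every MAR law at which, for each $r\in\mathcal R$, either $\lambda_r=\lambda_r^\dagger$ or $q_r=q_r^\dagger$. Every function of $O$ can be written as
$$U=I(R=[d])\,D_J(L)+\sum_{r\in\mathcal R}I(R=r)\,u_r(L_r). \tag{1}$$

**Lemma 1.** Let $\lambda_r^\dagger(L_r)$, $u_r(L_r)$ and $D_0(L),\dots,D_J(L)$ be any bounded functions. Put $w_j=D_{j-1}-h_j^\dagger D_j-\sum_{r\in\mathcal B_j}\lambda_r^\dagger u_r$. Then
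$$U=D_0+\sum_{r\in\mathcal R}M_r^\dagger(u_r-D_j)-\sum_{j=1}^JY_jw_j . \tag{2}$$
Moreover, under MAR, every bounded $f(L)$ satisfies
$$E(M_r^\dagger f)=E\{Y_j(\lambda_r-\lambda_r^\dagger)f\}=E\{Y_j(\lambda_r-\lambda_r^\dagger)E_rf\}. \tag{3}$$

**Proof.** Since $Y_{j+1}=Y_j-\sum_{r\in\mathcal B_j}I(R=r)$,
$$\sum_{r\in\mathcal B_j}I(R=r)u_r+Y_{j+1}D_j-Y_jD_{j-1}=\sum_{r\in\mathcal B_j}M_r^\dagger(u_r-D_j)-Y_jw_j .$$
Summing over $j$ gives (2). For (3), condition on $L$ and use that $\Pr(Y_j=1\mid L)$ is a function of $L_r$. ∎

**Theorem 1.** The function (1) is multiply robust if and only if there are bounded $D_0,\dots,D_{J-1}$ such that
$$D_0=\psi,\qquad m_j^\dagger D_j=D_{j-1},\qquad u_r=E_r^\dagger D_j \tag{4}$$
for all $j$ and $r$. In that case, under every MAR law,
$$EU-\theta=\sum_{r\in\mathcal R}E\big\{Y_j(\lambda_r-\lambda_r^\dagger)(E_r^\dagger-E_r)D_j\big\}. \tag{5}$$

**Proof.** If (4) holds, every $w_j$ vanishes and Lemma 1 gives (5). The $r$th term of (5) is zero if either working value for $r$ is correct.

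Conversely, let $U$ be multiply robust, and define $D_{J-1},\dots,D_0$ backwards by requiring $w_j=0$. Take $L$ degenerate at a point $l$ and $\lambda=\lambda^\dagger$. Lemma 1 gives $D_0(l)=\psi(l)$.

Next fix $r$ and $l_r$. Take $L_r$ degenerate at $l_r$ and $q_r=q_r^\dagger$. Let $\lambda_r=\lambda_r^\dagger+t$ for a small $t>0$, and leave the other hazards at their working values. Lemma 1 gives
$$0=t\,\Pr(Y_j=1)\,(u_r-E_r^\dagger D_j)(l_r).$$
Hence $u_r=E_r^\dagger D_j$, and (4) follows. ∎

In Example 1, the solution of (4) gives RRB's $Q_1$, and (5) is the drift formula of their Lemma 2.

### 3.2 Existence

Suppose the $q_r^\dagger$ are the conditionals of one joint law. Then $m_j^\dagger$ is self-adjoint and bounded below by $\inf h_j^\dagger$ in the corresponding $L_2$ space, so (4) has a square integrable solution. Separately specified imputation models are usually incompatible, however, and then this argument is unavailable.

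Define
$$\sigma_1=0,\qquad \sigma_b=\frac{b-2}{2b-2}\quad(b\ge2).$$
Call $U$ *regression robust* if it satisfies the definition of multiple robustness with $q_r=q_r^\dagger$ replaced by the weaker condition $E_r\psi=E_r^\dagger\psi$. This is the property that $Q_1$ has in Example 1.

**Theorem 2.**

(a) If $\inf h_j^\dagger>\sigma_{b_j}$ for every $j$, then exactly one multiply robust function exists, whatever the kernels $q_r^\dagger$.

(b) Suppose $\mathcal R$ contains $b\ge3$ pairwise non-nested patterns, and let $0<a\le\sigma_b$. There are a finite sample space, a function $\psi$ and working values with $\prod_jh_j^\dagger\equiv a$ for which no multiply robust function exists. If $a<\sigma_b$, the kernels can be taken strictly positive.

(c) A multiply robust function exists for all sample spaces, all $\psi$ and all working values if and only if every $b_j\le2$.

(d) A regression robust function exists for all sample spaces, all $\psi$ and all working values if and only if every $b_j=1$, that is, if and only if the patterns are monotone.

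Thus Example 2 needs no condition, and Example 3 needs only $\inf h_2^\dagger>2/5$.

The proof of (a) computes the $D_j$ by a geometrically convergent iteration. It also bounds them by a constant that does not depend on the kernels. So if the working values are estimated from a separate sample and stay a fixed distance above the threshold, the drift is at most a constant times
$$\sum_{r\in\mathcal R}\|\lambda_r-\lambda_r^\dagger\|_2\,\|\mathrm{TV}(q_r,q_r^\dagger)\|_2 .$$

## 4 Estimation under parametric working models

### 4.1 Assumptions and results

Outside the monotone case the working models cannot be fitted one at a time. The risk set for $\lambda_r$ contains subjects whose $L_r$ is not observed. The subjects who carry information about $q_r$ are selected through the hazards of other patterns. The analogue of RRB's recursion is therefore a cyclic system of equations, and by Theorem 2 it need not even be defined. We proceed differently.

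Fix constants $0<\sigma<1\le B$ and assume the following.

(i) $L$ has a strictly positive density $p$ with respect to a given sigma-finite product measure $\mu$. Also $\pi_r\ge\sigma$ for all $K+1$ patterns.

(ii) Each $r\in\mathcal R$ has a working model $\lambda_{r,\alpha}(l_r)\in[\sigma,1]$ and a working model $q_{r,\beta}$ of positive conditional densities. The parameter sets are compact and convex, have dimension at most $B$, and lie in a ball of radius $B$. The first two derivatives of $\lambda_{r,\alpha}$ and $\log q_{r,\beta}$ in the parameters are bounded in norm by $B$.

(iii) Each of the $2K$ models comes with a *full data* estimating function $s(L,R;\zeta)$ for its parameter $\zeta$. It has dimension at most $B$, is bounded by $B$, and is $B$-Lipschitz in $\zeta$.

We call a model *correct* if it gives the true function at some $\zeta_0$, with
$$Es(\zeta_0)=0,\qquad |Es(\zeta)|\ge\sigma|\zeta-\zeta_0|\quad\text{for all }\zeta. \tag{6}$$
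For logistic hazards and canonical exponential families with bounded statistics, take $s$ to be the usual full data score. Then (6) follows from a lower bound on the information matrix. The working hazards need not sum to less than one, and the working imputation laws need not be compatible.

Let $\mathcal H_r$ and $\mathcal G_r$ be the sets of MAR laws satisfying (i) at which the hazard model and the imputation model for $r$, respectively, are correct. Put
$$\mathcal M=\bigcap_{r\in\mathcal R}(\mathcal H_r\cup\mathcal G_r).$$
No smoothness is imposed on a nuisance function whose model is wrong. In the rest of Section 4 and in its proofs, $C$ and $c$ denote positive constants that depend only on $K$, $B$ and $\sigma$.

**Theorem 3.** For every $\mathcal R$ there is an estimator $\widetilde\theta$ with
$$\sup_{\mathcal M}E(\widetilde\theta-\theta)^2\le C/n .$$

**Theorem 4.** Let $\mathcal M'$ consist of the laws in $\mathcal M$ with $\operatorname{var}\psi(L)\ge\sigma$. For every $\mathcal R$ there are statistics $\widehat\theta$ and $\widehat s$ such that
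$$\sup_{\mathcal M'}\sup_z\Big|\Pr\big\{\sqrt n(\widehat\theta-\theta)/\widehat s\le z\big\}-\Phi(z)\Big|\to0,\qquad \sup_{\mathcal M'}\Pr(\widehat s>C)\to0 .$$
At each law of $\mathcal M'$ where all $2K$ models are correct, $\widehat\theta$ is asymptotically linear with the efficient influence function of the unrestricted MAR model.

Uniformity is essential to these statements. At a fixed law, omnibus tests eventually reveal which models are correct, but the sample size they need is unbounded over $\mathcal M$ (compare Robins and Ritov, 1997). Our bounds do not depend on the dimension of $L$.

The two theorems are existence results. The tests used below are not available in closed form, and we make no claim about computational cost or about the growth of $C$ with $K$.

### 4.2 Estimation of full data means

Write $\Gamma$ for a law of $(L,R)$ and $P$ for the induced law of $O$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

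**Lemma 2.** If $\Gamma$ and $\Gamma'$ are MAR, have positive densities for $L$, and have complete-case probabilities at least $\sigma$, then
$$H(\Gamma,\Gamma')\le(\sigma^{-1/2}+\sqrt2)\,H(P,P').$$

The MAR laws do not form a convex set. However, fixing *either* $\lambda_r$ *or* $q_r$ turns the MAR restriction for pattern $r$ into a linear restriction on $\Gamma$. Each of the $2^K$ scenarios is therefore a parametric union of convex sets. Lemma 2 shows that laws with different full data means can be told apart from the observed data. The next lemma combines these two facts.

Let $\xi$ denote a vector of parameter values for all $2K$ models. Call $\xi$ *$\rho$-accurate* if, for each correct model, its component is within $\rho$ of the true value.

**Lemma 3.** Fix a function $f(L,R)$, numbers $v,\rho>0$ and a finite list $\Xi$ of parameter vectors. There is an estimator $\widetilde Ef$, based on $n$ copies of $O$, such that
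$$\Pr(|\widetilde Ef-Ef|>Cv\rho)\le C|\Xi|e^{-n\rho^2}$$
at every law in $\mathcal M$ for which $Ef^2\le v^2$ and $\Xi$ contains a $\rho$-accurate vector.

### 4.3 Fitting the working models

**Algorithm 1.** Given $\rho>0$, let $k_0\ge0$ be the least integer with $2^{k_0}\rho\ge B$. Let $\kappa>0$ be a small constant, fixed in the proof of Lemma 4. Start from any $\xi$. For $k=k_0,\dots,0$, put $\rho_k=2^k\rho$ and do the following with $\lfloor n2^{-k-1}\rfloor$ fresh observations.

a) For each model, form a minimal $\kappa\rho_k$-net of the parameter values within $2\rho_k$ of the current one. Let $\Xi$ be the product of these nets.

b) For each model and each point $\zeta$ of its net, estimate the coordinates of $Es(\zeta)$ by Lemma 3, with $v=B$, list $\Xi$ and radius $\kappa\rho_k$.

c) For each model, move to the point whose estimate has the smallest norm.

**Lemma 4.** Under every law in $\mathcal M$, the output $\widehat\xi$ is $\rho$-accurate with probability at least $1-Ce^{-cn\rho^2}$.

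Thus all correct models are fitted at the parametric rate, without our knowing which they are.

### 4.4 An asymptotically normal estimator

The estimator $\widehat\xi$ need not be asymptotically linear. We therefore build a function $U$ whose mean is insensitive to it. We do not solve (4). Instead, the imputation models propose changes to $U$, and a change is accepted only if it lowers a variance criterion. Incompatible models cannot make this procedure diverge.

Fix $0<\varepsilon<1/16$ and put $\rho=(\varepsilon n)^{-1/2}$. Set aside three auxiliary samples of size $\lfloor\sqrt\varepsilon\,n\rfloor$. The remaining observations form the validation sample.

**Algorithm 2.**

a) Run Algorithm 1 on the first auxiliary sample. Let $\widehat\lambda_r$ and $\widehat E_r$ be the fitted hazard and conditional expectation. Let $\dot\lambda_{r,i}$ and $\dot E_{r,i}$ be their derivatives in the $i$th parameter coordinate at the fitted values.

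b) Put $D_0=\psi$ and $A_0=1$. For $j=1,\dots,J$, set $\lambda_r^\dagger=\widehat\lambda_r$ for $r\in\mathcal B_j$ and run the following steps.

b.1) Let $e_j=(\sigma-h_j^\dagger)_+$. For functions $u=(u_r(L_r))_{r\in\mathcal B_j}$ define
$$D_j=\frac{D_{j-1}-\sum_r\lambda_r^\dagger u_r}{h_j^\dagger+e_j},\qquad V(u)=E\Big[Y_j\Big\{(h_j^\dagger+e_j)D_j^2+\sum_r\lambda_r^\dagger u_r^2\Big\}\Big].$$
A move adds to one $u_r$ one of the functions
$$\tfrac\sigma2(\widehat E_rD_j-u_r),\qquad \pm\varepsilon\dot\lambda_{r,i}/\lambda_r^\dagger .$$
Start at $u=0$. While some move is estimated to lower $V$ by at least $2\varepsilon^2$, make it, up to a limit of $\lfloor A_{j-1}^2/(\sigma\varepsilon^2)\rfloor+1$ moves.

Because $\lambda_r^\dagger\in[\sigma,1]$, the resulting $|u_r|$ and $|D_j|$ have a non-random bound $A_j\ge1$. It depends only on $\varepsilon$, $A_{j-1}$, $K$, $B$ and $\sigma$.

b.2) Let $\tau=(\varepsilon/A_j)^2$. A move replaces one $\lambda_r^\dagger$ by $\lambda_r^\dagger\pm\tau g$, truncated to $[\sigma,1]$, where $g=\dot E_{r,i}D_j$ or $g=\widehat E_re_j$. If some move is estimated to lower $E\{(M_r^\dagger)^2\}$ by at least $2\tau^2$, make it and restart b.1. Allow at most $\lfloor K/\tau^2\rfloor+1$ such moves.

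b.3) *Flag* $r$ if the estimate of $E\{Y_j(u_r-\widehat E_rD_j)^2\}$ is at most $8\varepsilon^2/\sigma^2$.

c) Define $U$ by (1), and let
$$f=\sum_{r\text{ flagged}}M_r^\dagger(u_r-\widehat E_rD_j)-\sum_jY_je_jD_j .$$
Compute $\widetilde Ef$ on the third auxiliary sample by Lemma 3, with list $\{\widehat\xi\}$, radius $\rho$ and $v=C\varepsilon$. Here $C$ is the constant in (11) below.

d) Let $\widehat\theta_\varepsilon$ be the validation sample mean of $U$ minus $\widetilde Ef$. Let $\widehat s_\varepsilon$ be the validation sample standard deviation of $U$.

For fixed $\varepsilon$, step b) requires a bounded number of expectations of functions with known bounds. Each is estimated by Lemma 3 on its own equal share of the second auxiliary sample, with list $\{\widehat\xi\}$ and radius $n^{-1/4}$. The estimator of Theorem 4 is obtained by letting $\varepsilon$ tend to zero slowly.

## 6 Appendix

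### 6.1 Proof of Theorem 2

We omit the daggers in this proof. In the counterexamples, hazards that are not mentioned are zero, kernels that are not mentioned are uniform, and components of $L$ that are not mentioned are constant.

**Part (a).** By Theorem 1 it suffices to show that, in each block, $mD=\phi$ has a unique bounded solution for every bounded $\phi$. Let the block have size $b$ and put $a=\inf h$.

If $b=1$, applying $E_r$ to the equation gives $E_rD=E_r\phi$. The unique solution is $D=(\phi-\lambda_rE_r\phi)/h$.

Let $b\ge2$. Put $c=\sigma_b/2$ and $\omega_r=\lambda_r/(\lambda_r+c)$, with $\omega_r=1$ when $b=2$. The equation $mD=\phi$ is equivalent to the system
$$D=\Big(\phi-\sum_s\omega_sz_s\Big)\Big/h,\qquad z_r=(\lambda_r+c)E_rD .$$
Substitute the first equation in the second. Since $(\lambda_r+c)\omega_r=\lambda_r$, we obtain
$$z_r=\frac{(\lambda_r+c)\,E_r\big\{(\phi-\sum_{s\ne r}\omega_sz_s)/h\big\}}{E_r\{(h+\lambda_r)/h\}} .$$
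Let $\gamma=1-(a-\sigma_b)<1$. The right side is a $\gamma$-contraction in the norm $\max_r\sup|z_r|$, provided that pointwise
$$(\lambda_r+c)\sum_{s\ne r}\omega_s\le\gamma\,(h+\lambda_r). \tag{7}$$

For $b=2$, (7) holds because $\lambda_r/(h+\lambda_r)\le1-a$. For $b\ge3$, let $y=\sum_{s\ne r}\lambda_s$, so that $h+\lambda_r=1-y$. Then
$$\lambda_r+c\le(1-c-y)-(a-\sigma_b)\le\gamma(1-c-y).$$
The function $x/(x+c)$ is concave and $1/(b-1)=1-4c$, so
$$\sum_{s\ne r}\omega_s\le\frac{y}{(1-4c)y+c}.$$
Inequality (7) now follows from the identity
$$(1-y)\{(1-4c)y+c\}-y(1-c-y)=c(1-2y)^2\ge0 .$$
The contraction theorem gives existence and uniqueness.

**Part (b).** On a finite space it suffices to find $D\ne0$ with $m_jD=0$ for some $j$. Then $m_1\cdots m_J$ is not onto, so (4) has no solution for some $\psi$.

Let $\mathcal A$ be the set of $b$ non-nested patterns. They lie in one block. Let each component be a vector of signs, $L_i=(L_{i,r})_{r\in\mathcal A}$, and put $z_r=\prod_{i\in r}L_{i,r}$.

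Every $s\in\mathcal A\setminus\{r\}$ has an element outside $r$. Hence, under the uniform law and given $L_r$, the $z_s$ with $s\ne r$ are independent uniform signs. Put
$$\lambda_r=\lambda=\frac{1-a}b\quad(r\in\mathcal A),\qquad t=\frac{1+a/\lambda}{b-1}.$$
The condition $a\le\sigma_b$ is equivalent to $t\le1$, and $a<\sigma_b$ to $t<1$.

Let $q_r$ have density $\prod_{s\in\mathcal A\setminus\{r\}}(1-tz_rz_s)$ with respect to the uniform law. Then $E_rz_s=-tz_r$ for $s\ne r$. For $D=\sum_{s\in\mathcal A}z_s$ this gives $E_rD=-(a/\lambda)z_r$. Therefore $mD=aD-aD=0$.

**Part (c).** Sufficiency follows from (a), since $\sigma_1=\sigma_2=0$.

A block with at least three members contains a pattern $s$ with two neighbors $r_1$ and $r_2$. If these two are not nested, apply (b). Otherwise let $r_1\subset r_2$. Choose three components of $L$ as follows:

- one indexed in $r_1\setminus s$, with values $(x,x')\in\{\pm1\}^2$;
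- one indexed in $r_2\setminus r_1$, with values $w\in\{\pm1\}$;
- one indexed in $s\setminus r_2$, with values $z\in\{\pm1\}$.

Put
$$\lambda_{r_1}=\tfrac14,\qquad\lambda_{r_2}=\tfrac14I(w=x'),\qquad\lambda_s=\tfrac38 .$$
Let $q_{r_1}$ impute $w=x'$ and $z=-x$. Let $q_{r_2}$ impute $z=x$. Let $q_s$ impute $w=1$ if $w$ is missing, and then $x=-z$ and $x'=-w$.

Define $D=-3z$ if $w=x'$ and $D=-2x-z$ otherwise. Then $E_{r_1}D=3x$ and $E_sD=z$, while $E_{r_2}D=-3x$ on $\{w=x'\}$. Consequently
$$mD=\begin{cases}\tfrac18(-3z)+\tfrac34x-\tfrac34x+\tfrac38z=0,&w=x',\\[2pt] \tfrac38(-2x-z)+\tfrac34x+\tfrac38z=0,&w\ne x'.\end{cases}$$

**Part (d).** Suppose the patterns are monotone. By the formula for $b=1$ and induction, $D_j$ is affine in $\psi$ with coefficients that depend only on $L_r$. So the $r$th term of (5) vanishes when the working regression of $\psi$ is correct.

Otherwise take non-nested $r$ and $s$. Choose sign-valued components $X$, indexed in $r\setminus s$, and $Z$, indexed in $s\setminus r$. Let $\psi=X$ and $\lambda_r=\lambda_s=1/4$. Choose kernels with $E_sX=Z$ and $E_rZ=tX$, where $|t|\le1$.

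The working regressions of $\psi$ do not depend on $t$. A regression robust function would therefore be multiply robust for every $t$. Since $h=1/2$, part (a) shows that the multiply robust function is unique for each $t$. Direct substitution shows that its value on complete cases is $4(3X-Z)/(9-t)$. This depends on $t$, a contradiction. ∎

### 6.2 Proof of Lemma 2

Let $p^{(r)}$ be the marginal density of $L_r$. On pattern $r$ the observed density is $\pi_rp^{(r)}$. For non-negative numbers,
$$(\sqrt{ax}-\sqrt{a'x'})^2=\sqrt{aa'}(\sqrt x-\sqrt{x'})^2+x(a-\sqrt{aa'})+x'(a'-\sqrt{aa'}).$$
Apply this with $a=\pi_r$, $x=p^{(r)}$ and their primed versions. Integrate, and sum over all $K+1$ patterns.

By MAR, the last two terms may be integrated against $p$ and $p'$ in place of their marginals. Of the first terms, keep only the one for the complete pattern. Since $\sum_r\pi_r=\sum_r\pi_r'=1$, we get
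$$H^2(P,P')\ge\sigma H^2(p,p')+\frac12\int(p+p')\sum_r\big(\sqrt{\pi_r}-\sqrt{\pi'_r}\big)^2d\mu .$$
By the triangle inequality,
$$H(\Gamma,\Gamma')\le H(p,p')+\Big\{\int p'\sum_r\big(\sqrt{\pi_r}-\sqrt{\pi_r'}\big)^2d\mu\Big\}^{1/2}.$$
The lemma follows from the two displays. ∎

### 6.3 Proof of Lemma 3

We use the following theorem (Birgé, 1984; Le Cam, 1986, ch. 16). Let two convex sets of laws have a common sigma-finite dominating measure, and suppose $H(P,P')\ge t$ whenever $P$ is in the first and $P'$ is in the second. Then there is a test between the sets, based on $n$ i.i.d. observations, whose error probabilities are all at most $2e^{-nt^2/2}$.

*Convex sets.* Describe a law $\Gamma$, not necessarily MAR, by the joint densities $T_r(l)$ of $(L,R)=(l,r)$. Put $p=\sum_rT_r$. Let $N_j$ be the sum of the $T_r$ over patterns outside $\mathcal B_1\cup\dots\cup\mathcal B_{j-1}$. A superscript $(r)$ denotes integration over the components outside $r$.

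Let $\delta=B\rho$. We may assume $\delta\le1$, since otherwise the estimator $0$ suffices. For $\xi=(\alpha_r,\beta_r)_r\in\Xi$ and $S\subseteq\mathcal R$, let $W(\xi,S)$ be the set of $\Gamma$ satisfying the following conditions:

- $p>0$, $T_r\ge\sigma p$ for all patterns, and $\Gamma f^2\le v^2$;
- for $r\in\mathcal R\setminus S$, $\;|T_r-\lambda_{r,\alpha_r}N_j|\le\delta N_j$;
- for $r\in S$ and $F\in\{T_r,N_j\}$, $\;e^{-\delta}q_{r,\beta_r}F^{(r)}\le F\le e^{\delta}q_{r,\beta_r}F^{(r)}$.

Each $W(\xi,S)$ is convex, and so is the induced set of observed laws. Under MAR, both $T_r$ and $N_j$ equal $q_r$ times a function of $l_r$. So by (ii), the true law lies in $W(\xi,S)$ when $\xi$ is $\rho$-accurate and $S$ is the set of patterns with a correct imputation model.

*Separation.* Let $\Gamma\in W(\xi,S)$. Each hazard $T_r/N_j$ is within $7\delta$ of a function $\ell_r(l_r)$. For $r\notin S$ take $\ell_r=\lambda_{r,\alpha_r}$. For $r\in S$ take $\ell_r=T_r^{(r)}/N_j^{(r)}\le1$, and use $e^{2\delta}-1\le7\delta$.

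Let $\bar\Gamma$ be the MAR law with density $p$ and hazards $(\ell_r-7\delta)_+$. These hazards are no larger than those of $\Gamma$, so the complete-case probability is still at least $\sigma$. Every pattern probability changes by at most $C\delta$ from a value of at least $\sigma$. Hence $H(\Gamma,\bar\Gamma)\le C\delta$, and the same bound holds for the observed laws.

Now let $\Gamma$ and $\Gamma'$ belong to any two of the sets $W$. By the Cauchy–Schwarz inequality, and by Lemma 2 applied to $\bar\Gamma$ and $\bar\Gamma'$,
$$|\Gamma f-\Gamma'f|\le2vH(\Gamma,\Gamma')\le C_1v\{H(P,P')+\rho\}. \tag{8}$$

*The estimator.* Let $\Delta=3C_1v\rho$. Cut each $W(\xi,S)$ into convex cells $\{i\Delta\le\Gamma f<(i+1)\Delta\}$, indexed by integers $i$. Finitely many cells are non-empty. By (8), two cells whose indices differ by $k+1\ge2$ have observed laws at distance at least $2k\rho$. Run the test between every such pair of cells. Report $i\Delta$ for a cell that wins all of its tests, or $0$ if there is none.

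Fix a cell that contains the true law. If it wins all of its tests, then every winner has an index within one of its index, and the error is at most $2\Delta$. The probability that it loses some test is at most
$$4\cdot2^K|\Xi|\sum_{k\ge1}e^{-2nk^2\rho^2}.$$
This is at most $C|\Xi|e^{-n\rho^2}$ when $n\rho^2\ge1$. When $n\rho^2<1$ the claim is trivial. ∎

In all our uses of this lemma, the inputs are chosen from finitely many possibilities using other observations. We may therefore condition on them.

### 6.4 Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** We may assume $\rho<2B$, $n\rho^2\ge1$ and $n\ge16B^2$, since the remaining cases are trivial for large $C$. Then step $k$ uses at least $n2^{-k-2}$ observations.

The starting value is $2\rho_{k_0}$-accurate. Suppose the input of step $k$ is $2\rho_k$-accurate. Then $\Xi$ contains a $\kappa\rho_k$-accurate vector, and $|\Xi|$ is bounded in terms of $\kappa$, $K$ and $B$. Outside the exceptional events of Lemma 3, all estimates in step b) have error at most $C\kappa\rho_k$, with $C$ independent of $\kappa$.

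For a correct model, some net point has $|Es(\zeta)|\le B\kappa\rho_k$. So the chosen point has $|Es(\zeta)|\le C\kappa\rho_k$. Fix $\kappa$ small enough that (6) then gives $|\zeta-\zeta_0|\le\rho_k$. The output of step $k$ is thus $\rho_k$-accurate.

The total failure probability is at most $\sum_{k\ge0}Ce^{-cn\rho^22^k}\le Ce^{-cn\rho^2}$. ∎

**Proof of Theorem 3.** For an integer $x\ge1$ put $\rho=x/\sqrt n$. Run Algorithm 1 on half of the sample. Apply Lemma 3 to $f=\psi$ on the other half, with $v=1$ and list $\{\widehat\xi\}$, and truncate the estimate to $[-1,1]$. This gives a closed interval $I_x$ of length $Cx/\sqrt n$ that misses $\theta$ with probability at most $Ce^{-cx^2}$. For large $x$ it contains $[-1,1]$.

We combine these intervals as in Devroye et al. (2016). Take the least $x_0$ for which $\bigcap_{x\ge x_0}I_x$ is non-empty, and let $\widetilde\theta$ be the midpoint of this intersection. If $\theta\in I_{x'}$ for all $x'\ge x$, then $\widetilde\theta\in I_x$. Hence
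$$\Pr\big(|\widetilde\theta-\theta|>Cx/\sqrt n\big)\le Ce^{-cx^2}$$
for all integers $x\ge1$, which proves the theorem. ∎

### 6.5 Proof of Theorem 4

Fix $\varepsilon$. The constants $C$ and $c$ do not depend on $\varepsilon$. Terms $o(1)$ tend to zero uniformly over $\mathcal M'$ as $n\to\infty$. Expectations treat the fitted functions as fixed. Within block $j$ write $\langle g\rangle=E(Y_jg)$. By (i), each of $\lambda_r$, $h_j$ and $\Pr(Y_j=1\mid L)$ is at least $\sigma$.

We work on the event that $\widehat\xi$ is $\rho$-accurate and that every estimate in step b) has error at most $\tau^2$, which is at most $\varepsilon^2$. By Lemmas 3 and 4, this event has probability at least $1-Ce^{-c/\sqrt\varepsilon}-o(1)$.

*The end of step b.1.* Every accepted move lowers $V$ by at least $\varepsilon^2$. Also $V\ge0$ and $V(0)\le A_{j-1}^2/\sigma$. So the limit on moves is not reached, and at the end no move lowers $V$ by more than $3\varepsilon^2$.

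Adding $g(L_r)$ to $u_r$ changes $V$ by
$$2\langle\lambda_r^\dagger g(u_r-D_j)\rangle+\Big\langle\lambda_r^\dagger g^2\Big(1+\frac{\lambda_r^\dagger}{h_j^\dagger+e_j}\Big)\Big\rangle\le2\langle\lambda_r^\dagger g(u_r-E_rD_j)\rangle+\frac2\sigma\langle\lambda_r^\dagger g^2\rangle .$$
Under $\mathcal G_r$ we have $\sup|\widehat E_rD_j-E_rD_j|=o(1)$. The first kind of move then changes $V$ by at most $-\tfrac{\sigma^2}2\langle(u_r-\widehat E_rD_j)^2\rangle+o(1)$. The second kind changes it by at most $\pm2\varepsilon\langle\dot\lambda_{r,i}(u_r-D_j)\rangle+C\varepsilon^2$. Hence, for large $n$,
$$\begin{aligned}\langle(u_r-\widehat E_rD_j)^2\rangle&\le7\varepsilon^2/\sigma^2&&\text{under }\mathcal G_r,\\ |\langle\dot\lambda_{r,i}(u_r-D_j)\rangle|&\le C\varepsilon&&\text{in all cases}.\end{aligned} \tag{9}$$
In particular, $r$ is flagged under $\mathcal G_r$. Every flagged $r$ satisfies the first bound with $9$ in place of $7$.

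*The end of step b.2.* Up to a term free of $\lambda_r^\dagger$, the criterion $E\{(M_r^\dagger)^2\}$ equals $\langle(\lambda_r^\dagger-\lambda_r)^2\rangle$, which lies in $[0,1]$. Every accepted move lowers it by at least $\tau^2$, so the limit on moves is not reached. Under $\mathcal H_r$ it starts at $o(1)$. For large $n$ no move for $r$ is then accepted, and $\lambda_r^\dagger=\widehat\lambda_r$.

Truncation to $[\sigma,1]$ cannot increase the distance to $\lambda_r$. Since no move lowers the criterion by more than $3\tau^2$ at the end, each direction $g$ satisfies
$$|\langle(\lambda_r^\dagger-\lambda_r)g\rangle|\le\tfrac\tau2\big(3+\sup g^2\big). \tag{10}$$
The right side is at most $C\varepsilon^2$ for $g=\dot E_{r,i}D_j$, because then $|g|\le BA_j$. It is at most $C\tau$ for $g=\widehat E_re_j$.

Where $e_j>0$ we have $e_j\le h_j-h_j^\dagger$. Therefore
$$\langle e_j^2\rangle\le\sum_{r\in\mathcal B_j}\langle(\lambda_r^\dagger-\lambda_r)E_re_j\rangle\le C\tau+o(1).$$
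Here the $r$th term is $o(1)$ under $\mathcal H_r$, and is bounded through (10) under $\mathcal G_r$. Since $\tau A_j^2=\varepsilon^2$ and $|M_r^\dagger|\le Y_j$, for large $n$
$$\|f\|_2\le C\varepsilon,\qquad\|e_j\|_2\le C\varepsilon. \tag{11}$$
By Lemma 3, $|\widetilde Ef-Ef|\le C\varepsilon\rho$ except with probability $Ce^{-c/\sqrt\varepsilon}$.

*The drift.* Lemma 1 applies with $w_j=e_jD_j$. It gives
$$EU-Ef-\theta=\sum_{r\text{ not flagged}}E\{M_r^\dagger(u_r-D_j)\}+\sum_{r\text{ flagged}}E\{M_r^\dagger(\widehat E_rD_j-D_j)\}.$$
We bound the $r$th term in each of the two possible cases.

Under $\mathcal G_r$, the pattern is flagged. By (3) its term is $\langle(\lambda_r-\lambda_r^\dagger)(\widehat E_r-E_r)D_j\rangle$. A Taylor expansion about the fitted parameter, together with (10), bounds its absolute value by $C\varepsilon^2\rho+CA_j\rho^2$.

Under $\mathcal H_r$, we have $E\{M_r^\dagger(u_r-D_j)\}=\langle(\lambda_r-\widehat\lambda_r)(u_r-D_j)\rangle$. A Taylor expansion and (9) bound its absolute value by $C\varepsilon\rho+CA_j\rho^2$. If $r$ is flagged, replacing $u_r$ by $\widehat E_rD_j$ changes it by at most $C\varepsilon\rho$, by the Cauchy–Schwarz inequality.

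Now $\varepsilon\rho=\sqrt{\varepsilon/n}$. Let $\mathbb P^v$ be the empirical law of the validation sample. With probability at least $1-Ce^{-c/\sqrt\varepsilon}-o(1)$,
$$\sqrt n\,\big|\widehat\theta_\varepsilon-\theta-(\mathbb P^vU-EU)\big|\le C\sqrt\varepsilon+o(1). \tag{12}$$

*The variance.* The inequality $V(u)\le V(0)$ gives $\|D_j\|_2+\sum_r\|u_r\|_2\le C\|D_{j-1}\|_2$. Hence $\|U\|_2\le C$.

For a lower bound let $t=EU$. All pattern probabilities are at least $\sigma$, so $\|D_J-t\|_2$ and each $\|u_r-t\|_2$ are at most $(\operatorname{var}U/\sigma)^{1/2}$. Also
$$D_{j-1}-t=(h_j^\dagger+e_j)(D_j-t)+\sum_{r\in\mathcal B_j}\lambda_r^\dagger(u_r-t)+te_j .$$
Backward induction and (11) give $\|\psi-t\|_2\le C(\operatorname{var}U)^{1/2}+C\varepsilon$. So $\operatorname{var}U\ge c$ on $\mathcal M'$ when $\varepsilon$ is small.

*Normality.* Given the auxiliary samples, $\mathbb P^vU$ averages i.i.d. variables bounded by $\max_jA_j$. The Berry–Esseen theorem applies, and $\widehat s_\varepsilon^{\,2}-\operatorname{var}U$ tends to zero in probability uniformly. The validation sample is a fraction $1-3\sqrt\varepsilon+o(1)$ of the data. By (12), the Kolmogorov distance between $\sqrt n(\widehat\theta_\varepsilon-\theta)/\widehat s_\varepsilon$ and the standard normal law is at most
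$$C\sqrt\varepsilon+Ce^{-c/\sqrt\varepsilon}+o(1).$$

*Efficiency.* Let $m_j$ be the operator formed from the true nuisance functions. It is self-adjoint on $L_2(p)$ with $m_j\ge\sigma$. Let $D_j^0$ be the square integrable solution of (4) at the truth, and let $U^0$ be the corresponding function (1).

Patterns in later blocks contain $r$, so $E_rD_j^0=E_rD_J^0$. Thus $U^0=E(D_J^0\mid O)$, and $E(U^0\mid L)=\psi$ by (2). These two equations characterize $U^0-\theta$ as the efficient influence function (Robins, Rotnitzky and Zhao, 1994).

Suppose all $2K$ models are correct. Then $\sup|\lambda_r^\dagger-\lambda_r|=o(1)$ and $\sup e_j=o(1)$. By (9), $\|u_r-E_rD_j\|_2\le C\varepsilon$ for large $n$. It follows that $\|m_jD_j-D_{j-1}\|_2\le C\varepsilon$. Induction on $j$ gives $\|U-U^0\|_2\le C\varepsilon$. By (12) and Chebyshev's inequality,
$$\sqrt n\,|\widehat\theta_\varepsilon-\mathbb P_nU^0|\le C\varepsilon^{1/8}$$
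with probability at least $1-C\varepsilon^{1/4}-o(1)$, where $\mathbb P_n$ is the empirical law of the whole sample.

All $o(1)$ terms above are uniform for each fixed $\varepsilon$. We can therefore choose $\varepsilon_n\to0$ slowly enough that they still tend to zero. Then $\widehat\theta=\widehat\theta_{\varepsilon_n}$ and $\widehat s=\widehat s_{\varepsilon_n}$ have all the stated properties. ∎
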